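# A Feedback Dichotomy for Learning Neural Ranking Models Online

Claude

*Autonomous unpublished manuscript*

## Abstract

Regret bounds for neural online learning to rank (OL2R) are proved in the kernel regime, where relevance must be close to a function of small kernel norm. For a fixed ReLU network, the known bounds on this norm are exponential in the inverse accuracy. The same network is close to a *ratio* of two functions of quasi-polynomial norm. We determine which kinds of implicit feedback allow such ratios to be learned efficiently.

Call an analytic feedback model with finitely many outcomes *extremal* if the outcome distribution of one relevance level is never a mixture of those of other levels. Under every extremal model, a single polynomial-time algorithm learns any relevance function that is $\epsilon$-close to a ratio of weight $W$. It reaches average pairwise regret $\epsilon^{\Omega(1)}$ within $\mathrm{poly}(W/\epsilon)$ rounds of adversarial queries. Under every other model, the same task takes time $\exp((W/\epsilon)^{\Omega(1)})$, assuming the subexponential hardness of continuous learning with errors.

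Binary clicks are never extremal, while standard three-level signals are. With the latter, one-hidden-layer networks of width $m$ are learned in $\exp(O(m\log^3(1/\epsilon)))$ rounds, in any dimension. With real-valued Gaussian feedback, we obtain regret $T^{1/2+o(1)}$ in polynomial time for every fixed ReLU network and relevance gap.

## 1 Introduction

Neural rankers are used because relevance is a non-linear function of query-document features. Jia and Wang (2022a) brought them to online learning to rank (OL2R), with a bound of $O(\tilde d\log^2T)$ on the number of mis-ordered pairs. Their analysis linearizes the network at its initialization. The bound therefore depends on the effective dimension $\tilde d$ and on the norm of the relevance function under the neural tangent kernel. It does not say whether a ranker can be learned efficiently when relevance is close to an actual, small neural network.

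The obstacle is approximation. Polynomials need degree $\Omega(1/\epsilon)$ to approximate one ReLU to accuracy $\epsilon$, and the resulting kernel guarantees are exponential in $1/\epsilon$ (Goel et al., 2017; Goel and Klivans, 2019). Rational functions need only degree $O(\log^2(1/\epsilon))$ (Newman, 1964).

Noise makes this gain hard to use. Suppose relevance is $h\approx f/g$ and the ranker predicts $u$. The natural evidence against the prediction is the correlation between the observed residual and $f-ug$. But $f-ug$ can have the wrong sign on documents with $|h-u|\le\epsilon$. If $g$ is very large on these documents, they cancel the evidence from all the documents on which the ranker is badly wrong.

In this work, we show that whether this difficulty can be overcome depends on the geometry of the feedback. As relevance varies, the distribution of the user's response traces a curve in the probability simplex. For clicks the curve is a segment, so an average over different relevance levels looks like one intermediate level. For a signal such as skip, short click and long click, the curve bends. An average over different levels then lies *off* the curve, at a positive distance from the response distribution of every document. This distance absorbs the approximation error, however large $g$ is.

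We prove three results.

1. **Extremal feedback suffices (Theorem 1).** If no point of the curve is a mixture of other points, approximately rational relevance functions are learnable in polynomial time. The algorithm does not know the feedback model, the network architecture or the accuracy.
2. **Real-valued feedback gives nearly square-root regret (Theorem 2).** With Gaussian noise, a simple update has regret $T^{1/2+o(1)}$ for every fixed ReLU network and relevance gap.
3. **Extremal feedback is necessary (Theorem 3).** For every non-extremal model, including clicks, the task solved in Theorem 1 takes exponential time under a standard lattice assumption.

Theorems 1 and 3 classify all the finite feedback models that we consider. In particular, a third response level, or a second click observation on the same document, can reduce the running time from exponential to polynomial.

## 2 Related Work

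**Online learning to rank.** Bandit algorithms for general click models treat items separately (Lattimore et al., 2018) or use linear features (Li et al., 2019). PDGD trains neural rankers from clicks but was introduced without a regret bound (Oosterhuis and de Rijke, 2018). Pairwise regret was analyzed for linear rankers by Jia et al. (2021) and for neural rankers by Jia and Wang (2022a,b). The neural analyses use the tangent kernel, as do those of neural contextual and dueling bandits (Zhou et al., 2020; Verma et al., 2024). Xu et al. (2024) avoid this kernel for one-layer networks, in a bandit problem where the learner chooses the input. Signals beyond clicks are known to help empirically (Agichtein et al., 2006), and our results give a computational reason to collect them.

**Theoretical analysis of neural networks.** For arbitrary input distributions and noisy labels, Goel and Klivans (2019, Theorem 5) learn a layer of $m$ ReLUs in time $2^{O(m/\epsilon)}\mathrm{poly}(d)$. Other algorithms assume Gaussian inputs (Chen et al., 2021) or positive output weights (Diakonikolas et al., 2026). Polynomial time for general networks of growing width is ruled out under a cryptographic assumption, even without noise (Daniely and Vardi, 2021). Rational approximation was applied to threshold circuits by Beigel et al. (1995), to noise-free learning by Klivans and Servedio (2008), and to ReLU networks by Telgarsky (2017). Our Lemma 1 is that known construction with its norms tracked. Our hardness proof uses the rejection sampling of Bruna et al. (2021). Its random rescaling is related to the randomized periods used for Massart noise by Diakonikolas et al. (2022).

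**Calibrated forecasting.** Our forecasters follow calibration (Foster and Vohra, 1998), defensive forecasting (Vovk et al., 2005) and multicalibration (Hébert-Johnson et al., 2018; Gupta et al., 2022; Dwork et al., 2025). Lemma 2 is standard in that literature. Globus-Harris et al. (2023) relate the accuracy of multicalibrated predictors to a weak learning condition. The closest ideas are those of Johnson et al. (2024) and Ahdritz et al. (2025), who use several labels per input to let a calibrated predictor *measure* its error. We show that such feedback also allows the error to be *removed* efficiently, and we characterize when this happens.

## 3 Method

### 3.1 Problem Setting

At round $t\in[T]$, the ranker receives $V_t\le V$ candidate documents from a subset $\mathcal X$ of the unit ball of $\mathbb R^d$. They may be chosen by an adversary who sees the past. The ranker presents a ranked list, learns which documents were examined, and observes an outcome for each of these.

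An unknown function $h:\mathcal X\to[-1,1]$ gives the relevance of each document. Conditionally on the past, the query and the ranker's random choices, we assume that:

- each document is examined with probability at least $p^*$;
- given that document $x$ is examined, its outcome has law $P(h(x))$.

The outcome at one position may affect whether later positions are examined. For $\Delta>0$, the regret is

$$R_T(\Delta)=\mathbb E\sum_{t=1}^T\#\{(i,j): h(x_i^t)-h(x_j^t)\ge\Delta,\ \ j\text{ is ranked above }i\}.$$

When all relevance gaps are at least $\Delta$, this is the Kendall's tau regret of Jia and Wang (2022a).

**Definition 1 (Extremal Feedback).** A *feedback model* is a map $P=(P_1,\dots,P_k)$ from $[-1,1]$ to the probability vectors in $\mathbb R^k$. It is real-analytic on a neighborhood of $[-1,1]$ and satisfies $\kappa:=\min_uP_1'(u)>0$. It is *extremal* if, for every $u$, the only probability measure $\pi$ with $\int P\,d\pi=P(u)$ is the point mass at $u$.

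No binary model is extremal, since its curve is a segment. On the other hand, suppose one linear statistic of $P(u)$ is strictly increasing in $u$ and another is a strictly convex function of the first. Then $P$ is extremal by Jensen's inequality. Writing $\sigma$ for the logistic function, this covers the following examples.

- *Dwell time.* A click has probability $\sigma(u-\theta_2)$ and a long click has probability $\sigma(u-\theta_1)$, where $\theta_1>\theta_2$. The slope $\sigma'(u-\theta_1)/\sigma'(u-\theta_2)$ is strictly increasing.
- *Two impressions.* Two users click independently with probability $\sigma(u)$. The mean count is $2\sigma(u)$, and both click with probability $\sigma(u)^2$.
- *Click and stop.* After a click, the user stops with a probability that is a strictly increasing affine function of the click probability $\sigma(u)$, and the stop is logged.

**Remark 1.** The simulator of Jia and Wang (2022a, Table 1) already generates a stopping signal. Plot its probability of a click followed by a stop against its click probability. The five relevance grades are in strictly convex position for the navigational and informational users. They are collinear for the "perfect" user.

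### 3.2 Online Ranking Model Learning

**Rational Ranking Model.** Let $K$ be a kernel with $K(x,x)\le1$, and let $\mathcal H$ be its reproducing kernel Hilbert space. Our default is $K_0(x,x')=1/(2-\langle x,x'\rangle)$.

**Definition 2.** For $\epsilon\in(0,1]$ and $W\ge1$, the function $h$ is *$(\epsilon,W)$-rational* if there are $f,g\in\mathcal H$ of norm at most $W$ such that $g\ge1$ and $|f/g-h|\le\epsilon$ on $\mathcal X$. We call $W$ the weight.

The kernel regime corresponds to a constant denominator.

Call a layered ReLU network *normalized* if the incoming weights $w$ and bias $b$ of each unit satisfy $\|w\|_2+|b|\le1$ in the first layer, and $\|w\|_1+|b|\le1$ in later layers and at the linear output. A network has *scale* $B\ge1$ if it is $B$ times a normalized network. Every layered ReLU network has this form after rescaling.

**Lemma 1.** *Suppose $h$ is within $\epsilon/2$ of a ReLU network with $L$ hidden layers, width at most $m$ and scale $B$. Let $\ell=\lceil\log_2(2BL/\epsilon)\rceil$. Then $h$ is $(\epsilon,W)$-rational for $K_0$, with*

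$$\log_2W\le2\ell\,(14m\ell^2)^L.$$

**Result Ranking Strategy.** The ranker forecasts the whole outcome distribution of each document and sorts by the forecast probability of outcome 1. It uses the kernel $\bar K=1/(2-K)$, whose space we denote by $\bar{\mathcal H}$.

Let $G=\lceil T^{1/(2k)}\rceil$, and let $\mathcal A$ be the set of probability vectors with entries that are multiples of $1/G$. For each $a\in\mathcal A$, a vector-valued function $\Theta_a\in\bar{\mathcal H}^k$ accumulates the residuals of forecast $a$. We write $e_y$ for the indicator vector of outcome $y$.

> **Algorithm 1: Ranking by outcome forecasts**
>
> Set $\Theta_a=0$ for all $a\in\mathcal A$. In each round:
>
> 1. For each candidate $x$, let $S_a(x)=\Theta_a(x)/\sqrt{\|\Theta_a\|^2+T}$. Find a distribution $\mu_x$ on $\mathcal A$ that minimizes $\max_y\sum_a\mu_x(a)\langle S_a(x),e_y-a\rangle$.
> 2. Draw $a(x)\sim\mu_x$ for each candidate. Rank in decreasing order of the first coordinate $a_1(x)$.
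> 3. Choose a candidate $x$ uniformly at random. If it was examined, with outcome $y$, draw a fresh $a\sim\mu_x$ and add $(e_y-a)\bar K(x,\cdot)$ to $\Theta_a$.

Step 1 is a linear program with $O(\sqrt T)$ variables. By storing its updates, the algorithm runs with $\mathrm{poly}(T,V)$ arithmetic operations and kernel evaluations. The fresh draw in Step 3 prevents position bias from affecting which forecast is updated.

Let $\nu_a(\mathcal B)$ be $1/T$ times the expected number of updates that use forecast $a$ and a document in $\mathcal B$. Put $n_a=\nu_a(\mathcal X)$, so that $\sum_an_a\le1$.

**Lemma 2 (Calibration).** *There is $\eta=O(T^{-1/(2k)})$ such that, for all $F_a\in\bar{\mathcal H}^k$,*

$$\sum_a\int\langle F_a(x),P(h(x))-a\rangle\,d\nu_a(x)\le\eta\max_a\|F_a\|.$$

**Definition 3 (Certain Forecast).** Let $\rho_a=\min_u|P(u)-a|$, and let $u_a$ attain the minimum. Forecast $a$ is *certain* if $\rho_a\le C_0\epsilon$, and *uncertain* otherwise. The constant $C_0$ is fixed in Lemma 3.

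This notion is used only in the analysis.

**Extend to Real-Valued Feedback.** Suppose instead that the outcome is $y=h(x)+Z$ with $Z\sim N(0,1)$, as in a log-normal model of dwell time. Let $\mathrm{He}_r$ be the probabilists' Hermite polynomial of odd degree $r$. It is classical that $\mathbb E\,\mathrm{He}_r(y-u)=(h(x)-u)^r$ (see Cai and Low, 2011). The mean of this residual vanishes to high order exactly where the sign of $f-ug$ is unreliable.

> **Algorithm 2: Ranking by a learned ratio**
>
> Set $\hat f=\hat g=0\in\mathcal H$. In each round:
>
> 1. For each candidate $x$, set $u(x)=1$ if $\hat f(x)-\hat g(x)\ge0$. Otherwise set $u(x)=-1$ if $\hat f(x)+\hat g(x)\le0$. In the remaining case set $u(x)=\hat f(x)/\hat g(x)$.
> 2. Rank in decreasing order of $u(x)$.
> 3. Choose a candidate $x$ uniformly at random. If it was examined, let $\chi=\mathrm{He}_r(y-u(x))$. Add $\chi K(x,\cdot)$ to $\hat f$, and subtract $\chi\,u(x)K(x,\cdot)$ from $\hat g$.

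## 4 Regret Analysis

The key step is that every document testifies against an uncertain forecast. There is no cancellation, so such forecasts are rare.

**Lemma 3.** *There are constants $C_0,C,N$, depending only on $P$, such that for every $(\epsilon,W)$-rational $h$,*

$$\sum_{a:\ \rho_a>C_0\epsilon}n_a\rho_a^2\le CW^N\eta.$$

Extremality ensures that a forecast which is both certain and calibrated is also accurate.

**Lemma 4.** *If $P$ is extremal, there are $c\in(0,1]$ and $C$ such that, for all $u_0\in[-1,1]$ and all probability measures $\pi$ on $[-1,1]$,*

$$\int(u-u_0)^2\,d\pi(u)\le C\,\Big|\int P\,d\pi-P(u_0)\Big|^{c}.$$

**Theorem 1.** *For every extremal feedback model $P$ there are $c,C>0$ with the following property. For every kernel $K$ as above, every $(\epsilon,W)$-rational $h$, every $\Delta>0$ and every $T\ge(W/\epsilon)^C$, Algorithm 1 satisfies*

$$\sum_a\int\big(a_1-P_1(h(x))\big)^2d\nu_a(x)\le C\epsilon^c\tag{1}$$

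*and*

$$R_T(\Delta)\le\frac{CV^2}{p^*\Delta^2}\,\epsilon^c\,T.\tag{2}$$

*Proof sketch.* By Lemma 3, the average forecast is $O(\epsilon)$-close to the curve. By Lemma 2, it is also close to the average outcome distribution of the documents that receive it. Lemma 4 then shows that these documents have relevance close to $u_a$, which gives (1). Every mis-ordered pair contains an inaccurate forecast, which gives (2). The full proof is in Appendix C. ∎

The weight $W$ affects how long learning takes, but it does not multiply the approximation error. This is what makes Lemma 1 useful.

**Corollary 1.** *Let $P$ be extremal and $K=K_0$. Under the hypothesis of Lemma 1, bounds (1) and (2) hold for all $T\ge\exp(C\ell(14m\ell^2)^L)$. For one hidden layer, this threshold is $\exp(O(m\log^3(2B/\epsilon)))$. If $h$ is a fixed network, then*

$$R_T(\Delta)\le\frac{V^2T}{p^*\Delta^2}\exp\!\big(-\Omega((\log T)^{1/(2L+1)})\big).$$

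The last bound follows by taking $\log(1/\epsilon)$ to be a small multiple of $(\log T)^{1/(2L+1)}$. None of these bounds depends on $d$. With $V=1$, $p^*=1$ and i.i.d. inputs, (1) is a distribution-free regression guarantee for the forecaster of a random round. Thus two binary labels per example give a quasi-polynomial dependence on $1/\epsilon$ for networks of fixed depth and polylogarithmic width.

Real-valued feedback also improves the dependence on $T$.

**Theorem 2.** *Suppose the feedback is Gaussian and $h$ is $(\epsilon,W)$-rational with $\epsilon\le\Delta/4$. For every odd $r$, Algorithm 2 satisfies*

$$R_T(\Delta)\le\frac{4V^2W}{p^*}\Big(\frac2\Delta\Big)^{r+1}\Big((14r)^{r/2}\sqrt T+\epsilon^{r+1}T\Big).$$

*In particular, take $K=K_0$ and let $r$ be the least odd integer above $\log T/(\log\log T)^2$. Then $R_T(\Delta)\le V^2T^{1/2+o(1)}/p^*$ for every fixed ReLU network $h$ and every fixed $\Delta$.*

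**Remark 2.** Suppose only the first position is sure to be examined. Choose the candidate of Step 3 before presenting the list, and move it to the top with probability $\alpha$. Both theorems then hold with $\alpha$ in place of $p^*$, at an additional regret of $\alpha VT$.

**Remark 3.** Theorem 1 also applies to direct pairwise feedback, in which a uniformly random ordered pair is compared in each round with outcome law $P((h(x_i)-h(x_j))/2)$. Appendix C.4 gives the details. The Bradley–Terry model is not extremal. Its version with ties (Rao and Kupper, 1967) is extremal, since it has the same curve as the dwell time example.

## 5 Hardness under Non-Extremal Feedback

We use the subexponential hardness of continuous learning with errors (CLWE). Bruna et al. (2021) reduce worst-case lattice problems to CLWE by a quantum reduction, and Gupte et al. (2022) give a reduction from learning with errors. The assumption below is of the form used by Tiegel (2024, Assumption 3.4), stated for circuits.

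**Assumption 1.** For every constant $A\ge1$ there is $\delta\in(0,1/2)$ such that the following holds for all large $n$. Let $s$ be uniform on the unit sphere of $\mathbb R^n$, and let $\beta=n^{-A}$. No circuit of size $2^{n^\delta}$ distinguishes, with advantage $1/n$, between the following two sources of independent samples $(X,v)$, where $X\sim N(0,I_n)$.

- *Planted:* $v=\sqrt n\langle s,X\rangle+e\bmod1$, with independent $e\sim N(0,\beta^2)$.
- *Null:* $v$ is uniform modulo 1 and independent of $X$.

**Theorem 3.** *Suppose Assumption 1 holds and $P$ is not extremal. There are $\Delta>0$ and $m$, depending only on $P$, such that for every $c\in(0,1)$ there are $C,c'>0$ with the following property. Let $\epsilon$ be small enough, and consider any learner that plays $T$ rounds in total time at most $\exp(\epsilon^{-c'})$. Then there is an instance on which*

$$R_T(\Delta)\ge\epsilon^cT,$$

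*and which has these properties:*

1. *Queries are i.i.d., $V=2$, $p^*=1$ and $d\le1/\epsilon$. The two documents of each query differ in relevance by at least $\Delta$.*
2. *The function $h$ is $(\epsilon,\epsilon^{-C})$-rational for $K_0$.*
3. *The function $h$ is within $\epsilon$ of a one-hidden-layer ReLU network of width $m$ and scale $\epsilon^{-C}$.*

*Proof sketch.* Some level $\bar u$ produces the same feedback as a mixture of levels $u_i$. We encrypt the index $i$ in the features of a document and generate its outcome from $u_i$. With probability $\Theta(n^{-1/2})$, a secret linear function of the features reveals $i$. Otherwise the features say almost nothing about $i$, even given the secret, and the outcome is consistent with relevance $\bar u\pm\epsilon/2$. A ranker with small regret must recognize the rare highly relevant documents, which breaks the encryption. The full proof is in Appendix D. ∎

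The obstruction is computational: without a time limit, these instances admit regret $\mathrm{poly}(1/\epsilon)\sqrt T$ (Appendix D).

**Remark 4.** Suppose clicks are independent with probabilities $\sigma(h(x))$. Given that exactly one of $x_i,x_j$ is clicked, it is $x_i$ with probability $\sigma(h(x_i)-h(x_j))$. This is the preference model of Jia and Wang (2022a), so Theorem 3 applies in their setting. It is consistent with their bound, in which the kernel norm and effective dimension may be very large.

## 6 Conclusion

Under Assumption 1, approximately rational relevance functions are efficiently learnable exactly when the feedback model is extremal. Clicks fall on the hard side of this line. The models of dwell time, logged stops, repeated impressions and ties considered here fall on the easy side, where one algorithm handles them all.

Our results have several limits. The hard instances use the permitted approximation error, so Theorem 3 makes no claim about relevance that is exactly a network. The upper bounds are not logarithmic in $T$, and they assume that examination is observed. Theorem 2 also needs the noise variance to be known. Finally, the constants are large and we report no experiments. It would be interesting to test whether neural rankers trained by gradient descent benefit from curved feedback in the same way.

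## Appendix A. Notation

| Notation | Description |
|---|---|
| $P,\ k,\ \kappa$ | feedback model, number of outcomes, minimum of $P_1'$ |
| $f/g,\ \epsilon,\ W$ | rational approximation of $h$, its error, its weight |
| $m,\ L,\ B$ | width, number of hidden layers and scale of a network |
| $\nu_a,\ n_a$ | normalized expected measure of updates with forecast $a$, and its mass |
| $\rho_a,\ u_a$ | distance from $a$ to the curve, and a nearest relevance level |
| $\eta$ | calibration error in Lemma 2 |

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for kernel norms. Unless stated otherwise, constants in Appendices B and C depend only on $P$. In Appendix D they may also depend on the given exponent $c$.

Since $\bar K=\sum_{l\ge0}2^{-l-1}K^l$, taking tensor products of feature maps gives

$$\|f_1\cdots f_l\|_{\bar K}\le2^{(l+1)/2}\,\|f_1\|_K\cdots\|f_l\|_K.\tag{3}$$

The case $l=0$ bounds the norm of the constant 1 by $\sqrt2$. When $K$ is the linear kernel, $\bar K=K_0$.

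## Appendix B. Proofs of Lemmas in Section 3

### B.1 Proof of Lemma 1

Define

$$U(z)=\prod_{i=0}^\ell(1+2^iz)^{2\ell},\qquad \varphi(z)=\frac{zU(z)}{U(z)+U(-z)}.$$

Since $U\ge0$ and $U(|z|)\ge1$, the denominator is at least 1 and $\varphi(z)$ lies between $0$ and $z$. The numerator and denominator have degree at most $D=5\ell^2$. The absolute values of their coefficients sum to at most $2U(1)\le2^{9\ell^3}$.

For $z\in[2^{-\ell},1]$, some $2^iz$ lies in $[1,2]$. For this $i$ we have $|1-2^iz|\le(1+2^iz)/3$, and so $U(-z)\le9^{-\ell}U(z)$. Treating $|z|<2^{-\ell}$ separately, we get $|\varphi(z)-\max(z,0)|\le2^{-\ell}$ on $[-1,1]$.

Replace each ReLU of the normalized network by $\varphi$. All pre-activations stay in $[-1,1]$, and the output changes by at most $L2^{-\ell}\le\epsilon/(2B)$.

It remains to bound the weight. For a polynomial $f$, let $[f]$ be the infimum of $\sum_j|c_j|2^{l_j}$ over all ways of writing $f=\sum_jc_j\Pi_j$, where $\Pi_j$ is a product of $l_j$ linear forms of norm at most 1. This quantity is subadditive and submultiplicative. By (3), $\|f\|_{K_0}\le\sqrt2\,[f]$.

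Suppose the pre-activations of a layer are $f_i/g$, with $g\ge1$ and $[f_i],[g]\le W_l$. In the first layer this holds with $g=1$ and $W_0=2$. The outputs of the layer have the common denominator

$$\prod_i g^D\big(U(f_i/g)+U(-f_i/g)\big)\ge1.$$

The $i$-th numerator is obtained by replacing the $i$-th factor with $g^D(f_i/g)U(f_i/g)$. All of these are polynomials with $[\cdot]$ at most $W_{l+1}:=(2^{9\ell^3}W_l^D)^m$. The normalized affine combinations taken by the next layer preserve this bound.

By induction, $\log_2W_l\le\ell(14m\ell^2)^l$. Since $B\le2^\ell$, the lemma follows with $W=\sqrt2BW_L$. ∎

### B.2 Proof of Lemma 2

We have $|S_a(x)|\le1$, and every probability vector $b$ is within $\sqrt k/G$ of $\mathcal A$. By the minimax theorem, the value of the linear program in Step 1 is

$$\max_b\min_a\langle S_a(x),b-a\rangle\le\sqrt k/G.$$

Let $\Psi=\sum_a\sqrt{\|\Theta_a\|^2+T}$. An update with $(x,a,y)$ increases $\|\Theta_a\|^2$ by at most $2\langle\Theta_a(x),e_y-a\rangle+2$. By concavity of the square root, it increases $\Psi$ by at most $\langle S_a(x),e_y-a\rangle+T^{-1/2}$.

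Given $x$ and $y$, the fresh forecast has law $\mu_x$. The expected increase is therefore at most $\sqrt k/G+T^{-1/2}$. Since $|\mathcal A|\le(G+1)^{k-1}$, after the last round

$$\mathbb E\sum_a\|\Theta_a\|\le(|\mathcal A|+1)\sqrt T+T\sqrt k/G=:\eta T,\qquad\eta=O(T^{-1/(2k)}).$$

Each update adds $\langle F_a(x),e_y-a\rangle$ to $\langle F_a,\Theta_a\rangle$. Given the past and that the update uses $(x,a)$, the mean of $e_y$ is $P(h(x))$. The left side of the lemma thus equals $T^{-1}\mathbb E\sum_a\langle F_a,\Theta_a\rangle$. Cauchy–Schwarz completes the proof. ∎

## Appendix C. Proofs of Lemmas and Theorems in Section 4

### C.1 Proof of Lemma 3

By the Weierstrass theorem, there is a polynomial curve $\tilde P$ with $|\tilde P'-P'|\le\kappa/8$ on $[-1,1]$. Let $N$ be its degree, let $\Lambda$ be its Lipschitz constant on $[-2,2]$, and set $C_0=4\Lambda$. For an uncertain forecast $a$, define

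$$Q_a(u)=\tilde P(u)-\tilde P(u_a)+P(u_a)-a.$$

Its coefficients are bounded by a constant. For $u\in[-1,1]$,

$$|Q_a(u)-(P(u)-a)|\le\frac\kappa8|u-u_a|\le\frac18|P(u)-P(u_a)|\le\frac14|P(u)-a|.$$

The second inequality uses $P_1'\ge\kappa$. The third uses that $P(u_a)$ is a nearest point of the curve to $a$.

If $|\tilde u-u|\le\epsilon$, then also

$$|Q_a(\tilde u)-Q_a(u)|\le\Lambda\epsilon\le\frac14\rho_a\le\frac14|P(u)-a|.$$

Combining the two estimates gives

$$\langle Q_a(\tilde u),P(u)-a\rangle\ge\frac12|P(u)-a|^2\ge\frac12\rho_a^2.\tag{4}$$

Let $F_a=g^NQ_a(f/g)$ for uncertain $a$, and $F_a=0$ otherwise. Each coordinate of $F_a$ is a combination of the products $f^lg^{N-l}$ with bounded coefficients. By (3), $\|F_a\|\le CW^N$.

Apply (4) with $u=h(x)$ and $\tilde u=f(x)/g(x)$. Since $g\ge1$, for every uncertain $a$ and *every* $x\in\mathcal X$,

$$\langle F_a(x),P(h(x))-a\rangle\ge\rho_a^2/2.$$

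Lemma 2 now gives the claim. ∎

### C.2 Proof of Lemma 4

We use the Łojasiewicz inequality (Bierstone and Milman, 1988, Theorem 6.4) in the following form. Suppose $F$ and $H$ are analytic near a compact semialgebraic set, and on this set $H$ vanishes wherever $F$ does. Then $|H|\le C|F|^{\theta}$ on the set, for some $C,\theta>0$.

Apply Carathéodory's theorem to the curve $u\mapsto(P(u),(u-u_0)^2)$. It shows that we may assume $\pi$ has $k+2$ atoms $u_i$, with weights $\lambda_i\ge0$. The functions

$$F=\Big|\sum_i\lambda_iP(u_i)-P(u_0)\Big|^2,\qquad H=\sum_i\lambda_i(u_i-u_0)^2$$

are analytic in $(\lambda,u_0,\dots,u_{k+2})$, which ranges over the product of a simplex and a cube. By extremality, $F=0$ implies $H=0$. The inequality therefore applies. Since $F$ is bounded, we may decrease the exponent so that $c=2\theta\le1$. ∎

### C.3 Proof of Theorem 1

Choose the exponent $C$ so that $T\ge(W/\epsilon)^C$ implies $T^{-1/(2k)}\le\epsilon^2W^{-N}$. By Lemma 3 and Cauchy–Schwarz,

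$$\sum_an_a\rho_a\le C_0\epsilon+\sqrt{CW^N\eta}=O(\epsilon).$$

For $n_a>0$, let $\pi_a$ be the law of $h(x)$ under $\nu_a/n_a$, and put $\gamma_a=|\int P\,d\pi_a-a|$. Apply Lemma 2 with $F_a$ a constant unit vector in the direction of $\int P\,d\pi_a-a$. This gives $\sum_an_a\gamma_a\le\sqrt2\,\eta=O(\epsilon)$.

By Lemma 4, Hölder's inequality and $\sum_an_a\le1$,

$$\sum_a\int(h-u_a)^2d\nu_a\le C\sum_an_a(\gamma_a+\rho_a)^c\le C\Big(\sum_an_a(\gamma_a+\rho_a)\Big)^c=O(\epsilon^c).$$

Since $(a_1-P_1(h))^2\le2\rho_a^2+C(h-u_a)^2$ and $\rho_a\le\sqrt2$, bound (1) follows.

Given the past and the query, each candidate is used for an update with probability at least $p^*/V$. Its ranking forecast and its fresh forecast have the same law. Hence (1) gives

$$\mathbb E\sum_t\sum_i\big(a_1(x_i^t)-P_1(h(x_i^t))\big)^2\le\frac{CV\epsilon^cT}{p^*}.$$

In a mis-ordered pair with relevance gap at least $\Delta$, one document has $|a_1(x)-P_1(h(x))|\ge\kappa\Delta/2$. Each document belongs to fewer than $V$ pairs. Markov's inequality now yields (2). ∎

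### C.4 Pairwise Feedback

Run the forecaster of Algorithm 1 on ordered pairs, with the product kernel, and update on the compared pair. The target $(h(x)-h(x'))/2$ is $(\epsilon,W^2)$-rational. Its numerator is $(f(x)g(x')-g(x)f(x'))/2$ and its denominator is $g(x)g(x')$. So (1) holds, and the expected squared error summed over all pairs and rounds is $O(V^2\epsilon^cT)$.

Rank document $i$ by $V_t^{-1}\sum_{j\ne i}a_1(x_i,x_j)$. Up to a term common to all documents, the exact value of this score is

$$V_t^{-1}\sum_jP_1\big((h(x_i)-h(x_j))/2\big).$$

Two such values differ by at least $\kappa\Delta/2$ when the relevance gap is at least $\Delta$. The squared error of a score is at most $V_t^{-1}$ times the sum of the squared errors of its terms. The counting argument of C.3 then gives $R_T(\Delta)=O(V^2\epsilon^cT/\Delta^2)$.

### C.5 Proof of Theorem 2

Fix an update, and write $u=u(x)$ and $\phi=h(x)-u$. In each of the three cases of Step 1, $|u|\le1$ and

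$$\big(\hat f(x)-u\hat g(x)\big)\phi\le0.\tag{5}$$

Recall that $\mathrm{He}_r(z)=\mathbb E(z+\mathrm iZ')^r$ for a standard normal $Z'$. It follows that $\mathbb E\chi=\phi^r$. By Jensen's and Minkowski's inequalities, with $|\phi|\le2$ and $\mathbb EZ^{2r}\le(2r)^r$,

$$\mathbb E\chi^2\le\mathbb E\big((\phi+Z)^2+Z'^2\big)^r\le(8+6r)^r\le(14r)^r.$$

The update increases $\|\hat f\|^2+\|\hat g\|^2$ by at most $2\chi(\hat f(x)-u\hat g(x))+2\chi^2$. Since $r$ is odd, (5) shows that the first term has non-positive mean. After the last round, $\mathbb E(\|\hat f\|^2+\|\hat g\|^2)\le2(14r)^rT$. Therefore

$$\mathbb E\big(\langle f,\hat f\rangle+\langle g,\hat g\rangle\big)\le2W(14r)^{r/2}\sqrt T.\tag{6}$$

The conditional mean of the increase in $\langle f,\hat f\rangle+\langle g,\hat g\rangle$ is $g(x)\phi^r\tilde\phi$, where $\tilde\phi=f(x)/g(x)-u$. Here $1\le g(x)\le W$ and $|\tilde\phi-\phi|\le\epsilon$. This has two consequences.

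- If $|\phi|\ge\Delta/2$, the mean is at least $\frac12(\Delta/2)^{r+1}$.
- If the mean is negative, then $\phi$ and $\tilde\phi$ have opposite signs. Both then have magnitude at most $\epsilon$, so the mean is at least $-W\epsilon^{r+1}$.

By (6), the expected number of updates with $|\phi|\ge\Delta/2$ is at most

$$2W(2/\Delta)^{r+1}\big(2(14r)^{r/2}\sqrt T+\epsilon^{r+1}T\big).$$

As in C.3, the regret is at most $V^2/p^*$ times this number.

For the second claim, take $\epsilon=T^{-1/(2(r+1))}$. Then $\log(1/\epsilon)=\Theta((\log\log T)^2)$, so $\epsilon\le\Delta/4$ for large $T$. Lemma 1 gives $\log W=(\log\log T)^{O(L)}$, and $r\log(r/\Delta)=o(\log T)$. All factors other than $V^2\sqrt T/p^*$ are thus $T^{o(1)}$. ∎

## Appendix D. Proof of Theorem 3

**Step 1: the mixture.** Since $P$ is not extremal, Carathéodory's theorem, applied as in C.2, gives a non-trivial finite mixture

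$$P(\bar u)=\sum_{i=2}^M2\lambda_iP(u_i),\qquad u_2<\dots<u_M,\quad\lambda_i>0,\quad\sum_{i=2}^M\lambda_i=\tfrac12.$$

Because $P_1$ is strictly increasing, $u_2<\bar u<u_M$. Put $u_1=\bar u$ and $\lambda_1=1/2$. Let $u_0$ be the midpoint of $u_M$ and $\max_{1\le i<M}u_i$, and set $\Delta=(u_M-u_0)/2$.

Let $\mathcal L$ be the affine hull of the curve, and let

$$\mathcal C=\operatorname{conv}\{P(u):|u-\bar u|\le\epsilon/2\}.$$

We claim that $\mathcal C$ contains a ball of $\mathcal L$ of radius $\omega=\epsilon^{O(1)}$.

Choose $v_1,\dots,v_l$ so that $P(\bar u),P(\bar u+v_1),\dots,P(\bar u+v_l)$ form an affine basis of $\mathcal L$. Consider the determinant of the vectors $P(\bar u+\theta v_j)-P(\bar u)$, in orthonormal coordinates along $\mathcal L$. It is analytic near $[0,1]$ and non-zero at $\theta=1$, so it vanishes to finite order at $\theta=0$. At $\theta=\epsilon/4$, the corresponding simplex lies in $\mathcal C$, has volume $\epsilon^{O(1)}$ and has bounded diameter. Its inradius is therefore $\epsilon^{O(1)}$, as claimed.

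Let $b_1$ be the center of the ball, and let $b_i=P(u_i)$ for $i\ge2$. Then $\sum_{i=1}^M\lambda_ib_i=(b_1+P(\bar u))/2$. By convexity,

$$\text{every point of }\mathcal L\text{ within }\omega/2\text{ of }\textstyle\sum_i\lambda_ib_i\text{ lies in }\mathcal C.\tag{7}$$

**Step 2: a sampler.** Set

$$n=\lceil\epsilon^{-c}\rceil,\qquad\varsigma=\epsilon/n^2,\qquad\tau=\omega\varsigma/n^3.$$

Choose a constant $A$ such that $\beta=n^{-A}\le\tau\varsigma$. Given either source in Assumption 1, generate a document as follows.

1. Draw $i\in[M]$ with probability $\lambda_i$.
2. Read samples $(X,v)$ until one is accepted. The acceptance probability is $\frac12\sum_{j\in\mathbb Z}\exp(-(v-\tau i-j)^2/(2\beta^2))$.
3. Draw $\zeta$ with density proportional to $e^{-|\zeta|/\varsigma}$.
4. Output the document $x=e^\zeta X/n$ and an outcome $y\sim b_i$. Keep $i$ private.

Under either source, the density of $v$ is $1+O(e^{-n})$. For the planted source this follows from the Fourier series of a wrapped Gaussian. A sample is thus accepted with probability at least $\beta$, and we may stop after $n/\beta$ trials at a failure probability of $e^{-n}$. Under the null source, $x$ is independent of $(i,y)$.

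**Step 3: the planted law.** Fix $s$. The component of the accepted $X$ orthogonal to $s$ is standard Gaussian and is independent of $i$, $\zeta$ and $w=\sqrt n\langle s,X\rangle$. Integrating out $e$, we can write $w=j+\tau i+\xi$. Given $i$, the pair $(j,\xi)\in\mathbb Z\times\mathbb R$ has density proportional to

$$\exp\Big(-\frac{(j+\tau i+\xi)^2}{2n}-\frac{\xi^2}{4\beta^2}\Big).\tag{8}$$

The normalizing constant is proportional to the acceptance probability. It is therefore independent of $i$ up to a factor $1+O(e^{-n})$. Also $\mathbb P(j=0\mid i)=\Theta(n^{-1/2})$.

Define $z=z(x)=n^{3/2}\langle s,x\rangle=e^\zeta w$. Let $\mathcal G$ be the event that $|j|\le n$, $|\xi|\le n\beta$, $|x|\le1$, and one of the following holds:

- the document is *readable*: $j=0$ and $|\zeta|\le n\varsigma$;
- the document is *blurred*: $j\ne0$ and $|z|\ge1/2$.

Gaussian and Laplace tail bounds give $\mathbb P(\mathcal G^c)=e^{-\Omega(n)}$. We now condition on $\mathcal G$.

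A readable document has $z/\tau=e^\zeta(i+\xi/\tau)=i+O(\epsilon/n)$. Its features therefore determine both that it is readable and the value of $i$.

Now fix $x$ with $|x|\le1$ and $|z|\ge1/2$, and let $x^\perp$ be its component orthogonal to $s$. Only indices $j\neq0$ with the same sign as $z$ contribute to its density. Given $(i,j,\xi)$, the density of $(z,x^\perp)$ is a constant times

$$\frac1{|z|}\exp\Big(-\frac{|\zeta|}{\varsigma}-(n-1)\zeta-\frac{w^2n^2|x^\perp|^2}{2z^2}\Big),\qquad\zeta=\log\frac zw.\tag{9}$$

Change $i$ while keeping $j$, $\xi$ and $x$ fixed. Since $1/2\le|w|\le n+1$, both $w$ and $\zeta$ change by $O(\tau)$. The logarithm of the product of (8) and (9) changes by

$$O\big(\tau(1/\varsigma+n^3)\big)=o(\omega).$$

The range of $(j,\xi)$ allowed by $\mathcal G$ is the same for every $i$. Integrating over it gives $\mathbb P(i\mid x)=\lambda_i(1+o(\omega))$, uniformly in $x$. By (7), the conditional law of the outcome of a blurred document lies in $\mathcal C$.

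**Step 4: the ranking instance.** Round the coordinates of $x$ towards zero to multiples of $2^{-n}$. This changes $z/\tau$ by $o(\epsilon/n)$, so the rounded document still determines its type. Since $\mathcal C$ is convex, the conclusion of Step 3 also holds for rounded documents.

Each query consists of such a document and the reference document $0$. Both are always examined, and their outcomes are independent. Let $\mathcal X$ be the finite set of possible documents, and define $h$ on it as follows.

- Set $h(0)=u_0$.
- For a readable document with index $i\ge2$, set $h(x)=u_i$.
- For every other document, the conditional outcome law lies in $\mathcal C$. Write it as $\int P\,d\pi_x$, with $\pi_x$ supported within $\epsilon/2$ of $\bar u$. Draw $h(x)\sim\pi_x$ once, independently for each $x$.

Because of the Gaussian component, two independently generated documents coincide with probability $e^{-\Omega(n)}$. Hence, after averaging over $h$, the documents and outcomes of $T$ rounds are within total variation $T^2e^{-\Omega(n)}$ of those produced by the planted sampler.

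For every realization of $h$, the gap in each query is at least $\Delta$. Document $x$ belongs above the reference exactly when it is readable with index $M$. This has probability at least $c_1/\sqrt n$, for a constant $c_1>0$. Property 1 holds with $d=n$.

For Property 2, choose a polynomial $Y$ of degree at most $M$ such that

$$J(\theta)=\bar u+\frac{Y(\theta)}{(1+\theta^2)^M}$$

satisfies $J(i)=u_i$ for $i=0,\dots,M$. The function $J$ is $O(1)$-Lipschitz, and $|J(\theta)-\bar u|=O(1/|\theta|)$. So on $\mathcal X$,

$$|J(z(x)/\tau)-h(x)|\le\epsilon/2+O(\epsilon/n+\tau)\le\epsilon.$$

The denominator is at least 1. By (3), the numerator and denominator have $K_0$-norm $(n/\tau)^{O(M)}=\epsilon^{-O(1)}$.

For Property 3, replace $J$ by the piecewise linear function that takes the same values at $0,\dots,M$ and equals $\bar u$ outside $(-1,M+1)$. The same estimate holds. As a function of $x$, it is a network with $m=M+3$ ReLUs and scale $O(n^{3/2}/\tau)$.

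**Step 5: the distinguisher.** Let $\delta$ be given by Assumption 1, and put $c'=c\delta/2$. Then $T\le\exp(\epsilon^{-c'})\le\exp(n^{\delta/2})$, so all the error probabilities above sum to $e^{-\Omega(n)}$.

Suppose the learner has regret below $\epsilon^cT\le2T/n$ on every instance of Step 4. Run it on $T$ rounded documents from the sampler, drawing the outcomes of the reference from $P(u_0)$. Let $I_t=1$ if it ranks $x_t$ first, and $I_t=0$ otherwise. Compute

$$\Gamma=\frac1T\sum_{t=1}^TI_t\big(2\cdot\mathbf 1\{i_t=M\}-1\big),$$

and accept with probability $(1+\Gamma)/2$.

Under the null source, $I_t$ depends only on $x_t$, the earlier rounds and the learner's randomness. It is therefore independent of $i_t$. Since $\lambda_M\le1/2$, we get $\mathbb E\Gamma\le e^{-\Omega(n)}$.

Under the planted source, on $\mathcal G$, each summand is at least

$$\mathbf 1\{x_t\text{ is readable with index }M\}-\mathbf 1\{\text{round }t\text{ is mis-ordered}\}.$$

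Thus $\mathbb E\Gamma\ge c_1/\sqrt n-2/n-e^{-\Omega(n)}$, and the advantage exceeds $1/n$ for large $n$.

All real quantities in the reduction can be represented with $\mathrm{poly}(n)$ bits, at a further error of $e^{-\Omega(n)}$. The resulting circuit has size $\exp(O(n^{\delta/2}))\le2^{n^\delta}$. This contradicts Assumption 1. ∎

**Learning the same instances without a time limit.** Take a $\tau/(10n^{3/2})$-net of the sphere. For each $s'$ in the net, consider the rule that ranks $x$ first exactly when $|n^{3/2}\langle s',x\rangle/\tau-M|<1/2$. One of these rules is always correct. Run exponential weights over them, with reward 1 when the document that a rule ranks first has outcome 1. Each mis-ordering costs at least $\kappa\Delta$ in expected reward, so $R_T(\Delta)=O(\sqrt{Tn\log(n/\tau)})$.
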